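# Sharp Constants for Min-Max Majority and Deepest Points of High-Dimensional Log-Concave Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $n$ is drawn from a log-concave density on $\mathbb R^d$, where $d\to\infty$ and $n/d\to\infty$ at any rate. The largest difference between the empirical and the true probability of a half space is shown to be $(c_0+o_p(1))\sqrt{d/n}$, with an explicit constant $c_0\approx1.0907$ that does not depend on the density. If the density is also centrally symmetric, the greatest sample depth is $\frac12-(c_1+o_p(1))\sqrt{d/n}$, with a second explicit universal constant $c_1\approx0.8896$. In the symmetric case every deepest point lies within Mahalanobis distance $o_p(\sqrt{d/n})$ of the sample mean. The proofs rest on a decomposition of all the projections of a log-concave distribution, which reduces the problem to spherical spin glasses.

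Keywords and phrases: half space depth; min-max majority; log-concave distribution; Kolmogorov–Smirnov statistic; spherical spin glass.

## 1 INTRODUCTION

Half space depth, introduced by Hodges (1955) and Tukey (1975), assigns to a point the least mass of a closed half space containing it. It has a direct meaning for voters who prefer the nearer of two proposals. One minus the depth of a proposal is the largest share of the vote that can be assembled against it, and the smallest such share is the min-max majority. Caplin and Nalebuff (1988, 1991) showed that this majority is at most $1-1/e$ for a log-concave population.

Nolan (1999) studied samples of fixed dimension from a population whose projections all have median zero. She proved that the deepest point is $\sqrt n$ consistent and, for $d\le2$, that after rescaling it converges in distribution to the maximizer in $t$ of

$$\inf_{|u|=1}\,[Z(u)-p_u\,u\cdot t].\tag{1}$$

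Here $Z$ is a Gaussian process and $p_u$ is the density at zero of the projection on $u$. Bai and He (1999) and Massé (2002) treat higher fixed dimensions. Nolan pointed out a difficulty in using (1): the population enters both the covariance and the drift. She also noted that the depth at which a sample must be trimmed to give a confidence region varies with the population.

When the dimension grows, orders of magnitude are known. Vapnik–Chervonenkis theory bounds the discrepancy over half spaces by a multiple of $\sqrt{d/n}$. Chen, Gao and Ren (2018) and Minsker and Shen (2024) give corresponding bounds for the deepest point of elliptical data. Minsker and Yao (2026) show that a Hodges–Lehmann modification of the deepest point is equivalent to the mean. Schofield and Tovey (1992) study when a random electorate has a proposal that survives a supermajority rule. The extreme projections of a large data cloud are examined by Diaconis and Freedman (1984), Bickel, Kur and Nadler (2018), and Montanari and Zhou (2022). For normal data the depth of the center is the least error rate of a perceptron, which Gardner and Derrida (1988) studied by the nonrigorous replica method.

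Here we find the exact constants when $d\to\infty$ and $n/d\to\infty$, and we show that they are free of the population within the log-concave class. One constant governs the half space discrepancy of every log-concave density. A second governs the min-max majority for every centrally symmetric log-concave density, and for these densities the deepest point coincides to first order with the sample mean. We know of no published derivation of either constant, even for normal data. The results are stated in Section 2, discussed in Section 3, and proved in Section 4.

## 2 RESULTS

For each $d$, let $P$ be a distribution on $\mathbb R^d$ with a log-concave density, mean $\mu$ and covariance $\Sigma$. No relation is assumed between the distributions for different $d$. Let $P_n$ and $\bar X$ be the empirical measure and the mean of an independent sample $X_1,\dots,X_n$ from $P$. All limits are taken as

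$$d\to\infty,\qquad n=n(d),\qquad n/d\to\infty .$$

Write $\mathcal H$ for the class of open and closed half spaces.

1 DEFINITION. The sample depth of $t$ is $D_n(t)=\inf_{|u|=1}P_n\{x:u\cdot x\ge u\cdot t\}$. A deepest point $T_n$ is any maximizer of $D_n$, and $1-D_n(T_n)$ is the min-max majority.

2 DEFINITION. Put

$$c_0=\frac1{\sqrt{2\pi}}+\frac{\sqrt\pi}4+\frac{\log(1+\sqrt2)}{2\sqrt\pi}\approx1.0907 .$$

Let $\theta\approx1.2552$ be the root in $(0,\pi/2)$ of

$$\frac{(\theta-\sin\theta)\cos\theta}{(1-\cos\theta)\sin\theta}=\frac{y\log y-y+1}{(y-1)^2},\qquad\text{where } y=\frac{1+\cos\theta}{\cos^2\theta},\tag{2}$$

and put

$$c_1=\frac1{\sqrt{2\pi}}\Big[(\tan\theta)^{3/2}\,\frac{\log y}{y-1}+\int_\theta^{\pi/2}\sqrt{\tan x}\,dx\Big]\approx0.8896 .$$

Existence and uniqueness of the root are shown in the proof of Lemma 4.

1 THEOREM. *For every sequence of log-concave densities,*

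$$\sqrt{n/d}\ \sup_{H\in\mathcal H}|P_nH-PH|\to c_0\quad\text{in probability.}$$

2 THEOREM. *Suppose that each density is log-concave and centrally symmetric about $\mu$. Write $\Delta_n(t)=\sqrt{n/d}\,(\frac12-D_n(t))$. Then, in probability,*

(i) $\Delta_n(\mu)\to c_0$;

(ii) $\Delta_n(T_n)\to c_1$ *and* $\Delta_n(\bar X)\to c_1$;

(iii) $\sqrt{n/d}\ |\Sigma^{-1/2}(T_n-\bar X)|\to0$, *uniformly over the choice of deepest point.*

The central limit theorem of Klartag (2007) says that most projections of a log-concave distribution are nearly normal. That does not suffice here, because depth is an extremum over all directions. The next lemma describes all of them. Call $P$ isotropic if $\mu=0$ and $\Sigma=I$.

1 LEMMA. *Let $X$ have an isotropic log-concave distribution on $\mathbb R^d$. There are a closed symmetric convex set $K$, a subset $A$ of the unit ball with $\log|A|=o(d)$, and numbers $\epsilon_d\to0$ with the following properties.*

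(a) *A uniformly distributed unit vector of $\mathbb R^d$, or of any hyperplane through $0$, lies in $K$ with probability $1-O(d^{-1/8})$.*

(b) *For each unit vector $u$ there are $a\in A$ and $w\in K$ with $|w|\le1$, $|u-a-w|\le\epsilon_d$ and $|a\cdot w|\le\epsilon_d$.*

(c) *Along any sequence of dimensions, let $a,w_1,w_2$ be in the unit ball, with $w_i\in K$ and $a\cdot w_i\to0$. Suppose that $a\cdot X\to Y$ in distribution and that the matrix $(w_i\cdot w_j)$ converges. Then $(a\cdot X,w_1\cdot X,w_2\cdot X)$ converges in distribution to $(Y,N_1,N_2)$, where $(N_1,N_2)$ is centered normal with the limiting covariance matrix and is independent of $Y$.*

## 3 DISCUSSION

(i) Since $n$ may grow arbitrarily fast, the theorems include the case where Nolan's limit is taken first. For symmetric log-concave populations, the maximum of (1) is $-(c_1+o_p(1))\sqrt d$. Its dependence on the population is therefore of lower order. The theorems also allow $n/d$ to grow arbitrarily slowly.

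(ii) Theorem 2 fixes the amount of trimming for these populations. Consider the region $\{t:D_n(t)\ge\frac12-c\sqrt{d/n}\}$. With probability tending to one it is empty if $c<c_1$, it is nonempty but misses $\mu$ if $c_1<c<c_0$, and it covers $\mu$ if $c>c_0$.

(iii) Suppose that a proposal can be overturned only by a share of the vote exceeding $\frac12+\gamma$, where $\gamma\to0$. Draw $n\sim\lambda d/\gamma^2$ voters from a symmetric log-concave population. The probability that some proposal cannot be overturned tends to one if $\lambda>c_1^2\approx0.791$, and to zero if $\lambda<c_1^2$. In the first case the mean voter's proposal is one of the survivors. Without symmetry, Theorem 1 bounds the min-max majority of a log-concave sample by $1-1/e+(c_0+o_p(1))\sqrt{d/n}$.

(iv) Under the assumptions of Theorem 2, $(n/d)|\Sigma^{-1/2}(T_n-\mu)|^2\to1$ in probability, exactly as for the mean. This holds even for independent double exponential coordinates, where the vector of coordinate medians has half that squared error.

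(v) The constants arise as follows. For normal data, the indicators of $\{u\cdot x>0\}$ and $\{v\cdot x>0\}$ have covariance $\arcsin(u\cdot v)/2\pi$. A Gaussian field with such a covariance is a spherical spin glass, and its maximum is about $c_0\sqrt d$. Moving from $\mu$ to $\bar X$ removes the linear term of the arcsine and lowers the maximum to about $c_1\sqrt d$. The remaining field has many nearly orthogonal near-maximizers, so no further move helps.

For other populations, Lemma 1 divides the directions into $e^{o(d)}$ cells. Within a cell, the non-normal part $Y$ acts as a random threshold. It remains to show that such thresholds do not raise the maximum.

(vi) Several ideas are borrowed. The passage from a discrete optimization problem to a spin glass follows the pattern of Dembo, Montanari and Sen (2017). The use of a set of gradients with small Gaussian width comes from Chatterjee and Dembo (2016) and Eldan (2018). The proof of Lemma 1(b) is an energy increment argument of the kind described by Gowers (2010). The proof of Lemma 3(b) adapts Chatterjee (2009), and Lemma 4 uses the convex duality of Jagannath and Tobasco (2017).

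## 4 PROOFS

By affine invariance we take $P$ isotropic. The letters $C,c$ denote positive constants that do not depend on $d$, $n$ or $P$. For each unit vector $u$ (Lovász and Vempala, 2007, Section 5),

$$u\cdot X\text{ has density at most }1,\qquad Ee^{c|u\cdot X|}\le C.\tag{3}$$

Klartag (2023) proved that for smooth square integrable $f$,

$$\operatorname{Var}f(X)\le L\,E|\nabla f(X)|^2,\qquad L=C\log d.\tag{4}$$

We use Dudley's entropy bound, Sudakov's minoration and Gaussian concentration without further reference. To prove that a limit is uniform in a parameter, we take an arbitrary sequence of parameters and pass to a convenient subsequence.

PROOF OF LEMMA 1: Let $\Lambda(v)=\log Ee^{v\cdot X}$, and let $\kappa_k=\nabla^k\Lambda(0)$ be the $k$th cumulant tensor. For $j+l=k$, let $\|\kappa_k\|_{j,l}$ be its operator norm as a $d^j\times d^l$ matrix. We first show that

$$\|\kappa_k\|_{j,l}\le C_kL^{k/2}\qquad(j,l\ge1).\tag{5}$$

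For a symmetric tensor $T$ of order $j$, define the Appell polynomial

$$W_T(x)=\big\langle T,\ \nabla_v^j\,e^{v\cdot x-\Lambda(v)}\big|_{v=0}\big\rangle .$$

For $j\ge1$ it has mean zero, and $\partial_iW_T=jW_{T_i}$, where $T_i$ is the $i$th slice of $T$. Iterating (4) gives $EW_T(X)^2\le(j!)^2L^j|T|^2$, with $|T|$ the Euclidean norm. The same bound holds for any tensor, by symmetrizing it.

If $S$ has order $l$, then

$$EW_T(X)W_S(X)=\big\langle T\otimes S,\ \nabla_v^j\nabla_w^l\,e^{\Lambda(v+w)-\Lambda(v)-\Lambda(w)}\big|_{v=w=0}\big\rangle .$$

By Cauchy–Schwarz, the derivative on the right has norm at most $j!\,l!\,L^{k/2}$ as a $d^j\times d^l$ matrix. It is a sum of products of cumulants, over the partitions of the $k$ indices in which every block contains both a $v$ index and a $w$ index. The partition with one block contributes $\kappa_k$. Every other term is, after permuting rows and columns, a Kronecker product of cumulant matrices of lower order. Operator norms multiply under Kronecker products, so (5) follows by induction on $k$.

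Let $g$ be standard normal in $\mathbb R^d$ and $k\ge3$. Regard $\kappa_k(g,\cdot,\dots,\cdot)$ as a $d\times d^{k-2}$ matrix $M=\sum g_iM_i$. The bound for Gaussian matrix series (Tropp, 2015, Theorem 4.1.1) is

$$E\|M\|\le\sqrt{2\log(d+d^{k-2})}\ \max\Big(\big\|\sum M_iM_i^{\mathsf T}\big\|,\ \big\|\sum M_i^{\mathsf T}M_i\big\|\Big)^{1/2}.$$

The two norms on the right are $\|\kappa_k\|_{1,k-1}^2$ and $\|\kappa_k\|_{2,k-2}^2$. Hence $E\|M\|\le C_k(\log d)^{(k+1)/2}$. If $k_d\to\infty$ slowly enough, the seminorm

$$N(w)=\max_{3\le k\le k_d}\ \sup_{|v_i|\le1}|\kappa_k(w,v_2,\dots,v_k)|$$

therefore satisfies $EN(g)\le d^{1/4}$ for large $d$. Set $K=\{w:N(w)\le d^{-1/8}\}$.

By Jensen's inequality, projecting $g$ on a hyperplane does not increase $EN(g)$. So the random unit vector $v$ in (a) has $EN(v)\le Cd^{-1/4}$, and (a) follows from Markov's inequality.

In (c), every subsequential limit has exponential moments by (3), and the cumulants converge. Those of order at least three that involve $w_1$ or $w_2$ tend to zero, and so do the covariances $a\cdot w_i$. This identifies the limit.

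For (b), put $J=\lfloor\frac1{16}\log_2d\rfloor$. For $0\le j\le J$, let $w_j$ be the point of $2^{-j}K$ nearest to $u$, and let $a_j=u-w_j$. Both vectors lie in the unit ball, and

$$0\le\sup_{z\in2^{-j}K}a_j\cdot z=a_j\cdot w_j\le1.$$

Thus $a_j\in2^JK^\circ$, where $K^\circ$ is the polar of $K$. For $j\ge1$ and $\lambda=a_j\cdot w_j$, the point $(1+\lambda)w_j$ belongs to $2^{-(j-1)}K$, so

$$|a_{j-1}|^2\le|a_j-\lambda w_j|^2\le|a_j|^2-(a_j\cdot w_j)^2 .$$

Summing over $j$ shows that $a_j\cdot w_j\le J^{-1/2}$ for some $j$.

The Gaussian width of $2^JK^\circ$ is $2^Jd^{1/8}EN(g)\le d^{7/16}$. By Sudakov's minoration, its intersection with the unit ball has a $J^{-1/2}$-net $A$ with $\log|A|\le CJd^{7/8}=o(d)$. Replacing $a_j$ by a nearest point of $A$ gives (b), with $\epsilon_d=2J^{-1/2}$. ∎

We next pass from the sample to a Gaussian process. Let $\nu_n=\sqrt n(P_n-P)$, and let $B$ be the centered Gaussian process with the same covariance. For a class $\mathcal F$ of functions put

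$$S_n(\mathcal F)=d^{-1/2}\sup_{\mathcal F}\nu_nf,\qquad \omega(\mathcal F)=d^{-1/2}E\sup_{\mathcal F}Bf .$$

All classes below have Borel parametrizations, so there is no difficulty with measurability.

The class $\mathcal H$ has Vapnik–Chervonenkis dimension $d+1$, so its $\mathcal L^2$ covering numbers are at most $(C/\delta)^{Cd}$ under every probability measure. The maximal inequality for such classes (Giné and Guillou, 2001, Proposition 2.1) gives, for $0<\delta<1/2$,

$$E\sup_{P(H_1\triangle H_2)\le\delta^2}|\nu_nH_1-\nu_nH_2|\le C\delta\sqrt{d\log(1/\delta)}+\frac{Cd\log(1/\delta)}{\sqrt n}.\tag{6}$$

2 LEMMA. (a) *Fix $k$. Let $\mathcal F$ consist of functions of the form $k^{-1}\sum_{i\le k}1_{H_i}(x)+b\cdot x$, with $H_i\in\mathcal H$ and $|b|\le1$. Then $ES_n(\mathcal F)-\omega(\mathcal F)\to0$ and $\operatorname{Var}S_n(\mathcal F)\to0$.*

(b) *Suppose that two centered Gaussian processes on the same index set each have $\mathcal L^2$ covering numbers at most $(C/\delta)^{Cd}$ for $\delta<1$. If the variances of their increments differ by $o(1)$ uniformly, then their expected suprema differ by $o(\sqrt d)$.*

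PROOF OF LEMMA 2: For (a), use $\delta$-nets of $\mathcal H$ and of the unit ball to select a subclass $\mathcal F_0\subset\mathcal F$ with $\log|\mathcal F_0|\le Ckd\log(1/\delta)$. By (6), Dudley's bound and $E|\sqrt n\bar X|\le\sqrt d$, passing to $\mathcal F_0$ changes both $ES_n$ and $\omega$ by at most $C\delta\sqrt{\log(1/\delta)}+o(1)$.

Fix $r>0$ and put $\beta=r\sqrt d$. The function $V(z)=\beta^{-1}\log\sum_{f\in\mathcal F_0}e^{\beta z_f}$ is within $\beta^{-1}\log|\mathcal F_0|$ of $\max_fz_f$. In $EV(\nu_n)$, replace the $n$ vectors $(f(X_i)-Pf)_f$ one at a time by independent normal vectors with the same covariance. The Taylor terms of order up to two cancel.

Let $U$ be the vector being removed or inserted, and let $z$ be the normalized sum of the others. Write $\langle\cdot\rangle_\lambda$ for the average over $f$ with weights proportional to $e^{\beta(z_f+\lambda U_f)}$. For $0\le\lambda\le n^{-1/2}$, Jensen's inequality gives

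$$|\partial_\lambda^3V(z+\lambda U)|\le8\beta^2\langle|U|^3\rangle_\lambda\le8\beta^2\,\langle|U|^3e^{\beta\lambda U}\rangle_0\,\langle e^{-\beta\lambda U}\rangle_0 .$$

The weights at $\lambda=0$ are independent of $U$, and $\beta\lambda\to0$. By (3), the right side has expectation at most $C\beta^2$. The total error is thus at most $C\beta^2/\sqrt n=o(\sqrt d)$. Now let $r\to\infty$ and then $\delta\to0$.

Let $\tilde X_i$ be independent copies of the $X_i$. The Efron–Stein inequality gives

$$d\operatorname{Var}S_n(\mathcal F)\le E\sup_f\frac1n\sum_i\big(f(X_i)-f(\tilde X_i)\big)^2\le2+8E\Big\|\frac1n\sum_iX_iX_i^{\mathsf T}\Big\| .$$

The last expectation is at most $1+(E|X|^4/n)^{1/2}\le1+Cd/\sqrt n$. This proves (a).

For (b), restrict both processes to a common $\delta$-net of size $m\le(C/\delta)^{Cd}$. By Dudley's bound the cost is at most $C\delta\sqrt{d\log(1/\delta)}$. On the net, the expected maxima differ by at most $\sqrt{\gamma\log m}$, where $\gamma$ is the largest difference between variances of increments (Chatterjee, 2005). Let $d\to\infty$ and then $\delta\to0$. ∎

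Call $\xi(q)=\sum_{j\ge1}\alpha_jq^j$ a *mixture* if the $\alpha_j$ are nonnegative and summable, $\xi$ is not linear, and $\xi(1)-\xi(q)\le C\arccos q$ on $[-1,1]$. Let $F_\xi$ be the centered Gaussian field on the unit sphere with covariance $\xi(u\cdot v)$. It satisfies the covering condition of Lemma 2(b).

Let $\Psi$ be the set of continuous, concave, nonincreasing functions on $[0,1]$ that are positive on $[0,1)$. Define

$$Q(\psi;\xi)=\frac12\Big[\xi'(0)\psi(0)+\int_0^1\Big(\xi''\psi+\frac1\psi\Big)dq\Big],\qquad \mathcal G(\xi)=\inf_{\psi\in\Psi}Q(\psi;\xi).$$

We use one theorem from spin glass theory, the ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017):

$$d^{-1/2}E\max F_\xi\to\mathcal G(\xi)\quad\text{for every polynomial mixture }\xi.\tag{7}$$

In those papers the linear term appears as a fixed external field of strength $\sqrt{\xi'(0)}$. The two forms are equivalent by rotation invariance and the law of large numbers.

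By Tonelli's theorem, with $0\cdot\infty=0$,

$$\xi'(0)\psi(0)+\int_0^1\xi''\psi=\xi'(1)\psi(1)+\int_0^1\xi'\,(-\psi').\tag{8}$$

So $\mathcal G$ does not decrease when $\xi'$ is increased on $[0,1)$. Also $\mathcal G(\lambda\xi)=\sqrt\lambda\,\mathcal G(\xi)$.

3 LEMMA. *Let $\xi$ be a mixture.*

(a) $d^{-1/2}E\max F_\xi\to\mathcal G(\xi)$.

(b) *If $\xi'(0)=0$, then for each fixed $k$,*

$$d^{-1/2}E\max\frac1k\sum_{i\le k}F_\xi(v_i)\to\mathcal G(\xi),$$

*where the maximum is over unit vectors with $|v_i\cdot v_j|\le1/k$ for $i\ne j$.*

*Both statements remain true if the vectors are restricted to $K$, or to the intersection of $K$ with a hyperplane through $0$.*

PROOF OF LEMMA 3: Let $\xi^{(m)}$ be the series truncated at degree $m$. The discarded part of the field has variance tending to zero as $m\to\infty$, and its increments are dominated by those of $F_\xi$. By Dudley's bound, its expected supremum norm is at most $\delta_m\sqrt d$, with $\delta_m\to0$. So (a) follows from (7) if $\mathcal G(\xi^{(m)})\to\mathcal G(\xi)$.

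The numbers $\mathcal G(\xi^{(m)})$ are at most $\mathcal G(\xi)$, and they are bounded by (7) and Dudley's bound. Take near-minimizers $\psi_m$. Since $\psi_m(q)\ge(1-q)\psi_m(0)$, the values $\psi_m(0)$ are bounded. By concavity a subsequence converges on $[0,1)$, and Fatou's lemma gives $\mathcal G(\xi)\le\lim\mathcal G(\xi^{(m)})$. This proves (a).

By the same truncation we may assume in (b) that $\xi$ is a polynomial. Fix $\beta>2$. The Gibbs measure of a field $F$ has density proportional to $e^{\beta\sqrt dF}$ on the sphere. Take two copies of $F_\xi$ with cross covariance $\rho\xi(u\cdot v)$. Given the fields, sample $\sigma_1,\sigma_2$ from the first Gibbs measure and $\tau_1,\tau_2$ from the second, all independently. Put $R_{ij}=\sigma_i\cdot\tau_j$ and $I(\rho,\lambda)=Ee^{\lambda dR_{11}^2}$ for $\lambda\ge0$. Gaussian integration by parts gives

$$\partial_\rho I=\beta^2d\ E\,e^{\lambda dR_{11}^2}\big[\xi(R_{11})-\xi(R_{12})-\xi(R_{21})+\xi(R_{22})\big].$$

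We have $|\xi(q)|\le\xi(1)q^2$, and the $R_{ij}$ have a common distribution. Expanding the exponential and applying Hölder's inequality gives $\partial_\rho I\le4\beta^2\xi(1)\,\partial_\lambda I$. Thus $I$ is nonincreasing along the line $\lambda=\frac14-4\beta^2\xi(1)\rho$.

At $\rho=0$ the vectors $\sigma_1,\tau_1$ are independent and uniform, so $I(0,\frac14)\le\sqrt2$. Consequently $ER_{11}^2=O(1/d)$ at some $\rho_0>0$ that does not depend on $d$.

Now $ER_{11}^2$ is the expected inner product of the second moment matrices of the two Gibbs measures. A Hermite expansion in the normal coefficients of the field writes it as $\sum_jb_j\rho^j$, with $b_j\ge0$ and $\sum b_j\le1$. The bound at $\rho_0$ forces each $b_j$ to zero. Hence $ER_{11}^2\to0$ for every $\rho<1$.

Let $F_i=\sqrt\rho\,F+\sqrt{1-\rho}\,\tilde F_i$ for $i\le k$, where $F$ and the $\tilde F_i$ are independent copies of $F_\xi$. Sample $v_i$ from the Gibbs measure of $F_i$. We have just shown that $|v_i\cdot v_j|\le1/k$ for all $i\ne j$, with probability tending to one.

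By convexity, the Gibbs mean of $F_i$ is at least $(\beta\sqrt d)^{-1}\log\int e^{\beta\sqrt dF_i}$, where the integral is with respect to uniform probability. Restrict the integral to the cap of radius $1/\beta$ about a maximizer. This cap has measure at least $(3\beta)^{-d}$, and Dudley's bound controls the oscillation on it. Comparing $F_i$ with $F$ then gives

$$d^{-1/2}E\big[\max F-F(v_i)\big]\le C\sqrt{(\log\beta)/\beta}+C\sqrt{1-\rho}.$$

Since $\beta$ and $\rho$ are arbitrary, the maximum in (b) is $\max F-o_p(\sqrt d)$. Gaussian concentration turns this into convergence of expectations.

Finally, rotate the field by an independent uniform rotation. Its distribution is unchanged, and each member of a maximizing tuple becomes uniformly distributed. By Lemma 1(a), restriction to $K$ leaves the maximum unchanged with probability tending to one, and concentration applies again. The same argument works in a hyperplane. ∎

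4 LEMMA. *Put $\xi_0(q)=(\arcsin q)/2\pi$ and $\zeta_0(q)=(\arcsin q-q)/2\pi$. Then $\mathcal G(\xi_0)=c_0$ and $\mathcal G(\zeta_0)=c_1$.*

PROOF OF LEMMA 4: Drop the factor $1/2\pi$, so that $\xi$ is $\arcsin q$ or $\arcsin q-q$. In both cases

$$\psi_0(q):=\xi''(q)^{-1/2}=q^{-1/2}(1-q^2)^{3/4},\qquad\frac{\psi_0''}{\psi_0}=\frac{3-6q^2}{4q^2(1-q^2)^2}.$$

Thus $\psi_0$ is decreasing, convex to the left of $1/\sqrt2$, and concave to the right.

We take $\psi$ to be continuous, affine on $[0,q_*]$, and equal to $\psi_0$ on $[q_*,1]$. Put $g(q)=\xi'(q)-\int_0^q\psi^{-2}$, and suppose that $g(q_*)=0$. For any $\chi\in\Psi$, the inequality $1/\chi\ge2/\psi-\chi/\psi^2$ and an integration by parts give

$$Q(\chi;\xi)\ge\int_0^1\frac1\psi+\frac12\int_0^{q_*}g\,(-\chi'),\tag{9}$$

with equality exactly when $\chi=\psi$.

For $\xi=\arcsin q$, take $q_*=1/\sqrt2$ and $\psi=1/\sqrt2$ on $[0,q_*]$. Then $\psi\in\Psi$. On $[0,q_*]$ we have $g(q)=(1-q^2)^{-1/2}-2q\ge0$, with $g(q_*)=0$. The last term of (9) is nonnegative and vanishes at $\chi=\psi$. Therefore

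$$\mathcal G(\xi)=1+\int_{\pi/4}^{\pi/2}\sqrt{\tan x}\,dx=1+\frac{\pi/2+\log(1+\sqrt2)}{\sqrt2}=\sqrt{2\pi}\,c_0 .$$

For $\xi=\arcsin q-q$, we first locate a root of (2). To four decimals its two sides are $0.1461$ and $0.1467$ at $\theta=1.25$, and $0.1425$ and $0.1419$ at $\theta=1.26$. So there is a root between these values.

Given any root $\theta$, take $q_*=\sin\theta$ and $\psi(0)=y\psi_0(q_*)$. Since $y=q_*\xi''(q_*)/\xi'(q_*)$ and $\int_0^q\psi^{-2}=q/(\psi(0)\psi(q))$ for $q\le q_*$, we have $g(0)=g(q_*)=0$. Moreover, by (2),

$$\int_0^{q_*}g=\xi(q_*)-q_*\xi'(q_*)\,\frac{y\log y-y+1}{(y-1)^2}=0 .$$

A line meets the graph of $\psi_0$ at most three times, and here one meeting is at $q_*$. So $g'=\psi_0^{-2}-\psi^{-2}$ has at most two zeros in $(0,q_*)$, and $g$ has at most one. Since $g$ is negative near $0$ and has integral zero, it changes sign exactly once, from negative to positive.

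This has two consequences. First, $g'<0$, and hence $\psi<\psi_0$, at points approaching $q_*$ from the left. So the slope of $\psi$ does not increase at $q_*$. If $q_*\le1/\sqrt2$, strict convexity would allow $g'$ only one zero in $(0,q_*)$, whereas Rolle's theorem supplies two. Thus $q_*>1/\sqrt2$, and $\psi\in\Psi$.

Second, the last term of (9) is nonnegative, because $-\chi'$ is nondecreasing. It vanishes at $\chi=\psi$. Hence $\mathcal G(\xi)=\int_0^11/\psi=\sqrt{2\pi}\,c_1$. The minimizer is unique and determines $q_*$, so the root of (2) is unique. ∎

We now introduce the random threshold. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $G_1,G_2$ be jointly standard normal with correlation $q$, independent of a real random variable $h$. Differentiating the bivariate normal distribution function in $q$ shows that the variables $1\{G_i>h\}-\Phi(-h)$ have covariance

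$$\xi_h(q)=\frac1{2\pi}\int_0^q\frac{Ee^{-h^2/(1+r)}}{\sqrt{1-r^2}}\,dr .$$

By the Hermite expansion, $\xi_h$ has nonnegative Taylor coefficients, and its linear coefficient is $E[\phi(h)^2]$. It is a mixture, and so are

$$\eta_h(q)=\xi_h(q)-[E\phi(h)]^2q,\qquad\zeta_h(q)=\xi_h(q)-E[\phi(h)^2]\,q .$$

For $h=0$ this agrees with the notation of Lemma 4.

5 LEMMA. (a) $\mathcal G(\xi_h)\le c_0$.

(b) $\mathcal G(\zeta_h)\ge(1-Eh^2)\,c_1$.

(c) *If $Eh^4\le6(Eh^2)^2<\infty$, then $\mathcal G(\eta_h)\le c_1$.*

PROOF OF LEMMA 5: On $[0,1)$ we have $\xi_h'\le\xi_0'$ and $\zeta_h'\ge(Ee^{-h^2})\zeta_0'$. Parts (a) and (b) follow from (8) and Lemma 4.

For (c) we may assume $Eh^2>0$. Put $W=1-e^{-h^2/2}$ and $x=EW$. The variables $U=h^2/Eh^2$ and $V=W/x$ have mean one. Both increase with $h^2$, and so does $U/V$. Thus $U-V$ changes sign at most once, from negative to positive, and $E(U-V)(U+V)\ge0$. It follows that

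$$EW^2\le\min(x,6x^2).\tag{10}$$

Let $\psi$ be the minimizer for $2\pi\zeta_0$ found above, and put $m=-\psi'$ and $\Gamma=\sqrt{2\pi}\,c_1$. We need four facts.

* $\Gamma\ge\int_0^1\psi_0^{-1}=\pi/\sqrt2>2.2$, by the arithmetic–geometric mean inequality in $Q$.
* $\psi(0)=(1+\cos\theta)/\sqrt{\sin\theta\cos\theta}<2.5$ and $y>10$, because $1.25<\theta<1.26$.
* $m\ge\psi(0)(1-1/y)\ge0.9\,\psi(0)$, by concavity.
* $\int_0^1m\,(1-q^2)^{-1/2}dq=\Gamma+\psi(0)$, by (8) and $\int1/\psi=\Gamma$.

With $\lambda=(1-q)/(1+q)$,

$$1-e^{-h^2/(1+q)}=1-(1-W)^{1+\lambda}\ge W+\lambda W(1-W),$$

and $\int_0^1\lambda\,(1-q^2)^{-1/2}dq=2-\pi/2$. By (8), therefore,

$$\begin{aligned}
2Q(\psi;2\pi\zeta_0)-2Q(\psi;2\pi\eta_h)&=\int_0^1m(q)\Big[\frac{E(1-e^{-h^2/(1+q)})}{\sqrt{1-q^2}}-(2x-x^2)\Big]dq\\
&\ge\psi(0)\big[1.88x+0.38(x-EW^2)-2x+x^2\big]\\
&=\psi(0)\big[0.26x+x^2-0.38\,EW^2\big].
\end{aligned}$$

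By (10), the last bracket is at least $x(x-0.12)$ and at least $x(0.26-1.28x)$. One of these is nonnegative. Hence $\mathcal G(2\pi\eta_h)\le\Gamma$. ∎

PROOF OF THEOREM 1: The class $\mathcal H$ is closed under complements, so the statistic in the theorem is $S_n(\mathcal H)$. By Lemma 2(a) it suffices to show that $\omega(\mathcal H)\to c_0$.

Let $\mathcal H_K$ consist of the sets $\{u\cdot x>0\}$ with $u$ a unit vector in $K$. By Lemma 1(c) with $a=0$, two such indicators have covariance $\xi_0(u_1\cdot u_2)+o(1)$, uniformly. Lemmas 2(b), 3(a) and 4 give

$$\omega(\mathcal H_K)\to c_0 .\tag{11}$$

This is the lower bound.

For the upper bound, (3) and Dudley's bound allow us to keep only the sets $\{u\cdot x>b\}$ with $|u|=1$ and $b$ in a grid of mesh $d^{-1/2}$ on $[-\sqrt d,\sqrt d]$. For each $u$ fix a pair $(a,w)$ as in Lemma 1(b). Group the half spaces into cells according to $(a,b)$. There are $e^{o(d)}$ cells, so Gaussian concentration gives

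$$\omega(\mathcal H)\le\max_{\text{cells}}\ \omega(\text{cell})+o(1).$$

Take any sequence of cells. Pass to a subsequence along which $a\cdot X\to Y$ in distribution, $(1-|a|^2)^{1/2}\to s$, and $b\to b_\infty\in[-\infty,\infty]$. Then $|w|\to s$ uniformly over the cell. If $s=0$ or $b_\infty$ is infinite, (3) shows that the $\mathcal L^2(P)$ diameter of the cell tends to zero, and then $\omega(\text{cell})\to0$.

Otherwise put $h=(b_\infty-Y)/s$, and attach to each $u$ the unit vector $v=w/|w|$. By Lemma 1(c), the difference between two indicators in the cell has variance

$$2\xi_h(1)-2\xi_h(v_1\cdot v_2)+o(1),$$

uniformly. Compare $B$ on the cell with $F_{\xi_h}(v)$. Lemmas 2(b), 3(a) and 5(a) give $\limsup\omega(\text{cell})\le\mathcal G(\xi_h)\le c_0$. ∎

PROOF OF THEOREM 2: Now $P$ is symmetric about $0$. We have

$$1-D_n(t)=\sup_{|u|=1}P_n\{u\cdot x>u\cdot t\}.$$

In particular $S_n(\mathcal H_K)\le\Delta_n(0)\le S_n(\mathcal H)$, and (i) follows from (11), Lemma 2(a) and Theorem 1. The rest of the proof has three steps.

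*Linearization.* The density of $u\cdot X$ is even, log-concave and at most one. Since $P\{\frac14<|u\cdot X|<2\}\ge\frac14$, it is at least $1/14$ on $[-\frac14,\frac14]$. Log-concavity then gives

$$P\{u\cdot X>b\}=\tfrac12-p_ub+O(b^2)\tag{12}$$

with an absolute constant, where $p_u$ is the density at zero.

Write $t=\sqrt{d/n}\,\tau$ and $\bar X=\sqrt{d/n}\,\bar\tau$. The variable $|\bar\tau|^2$ has mean one and variance at most $2/d+C/n$, so $|\bar\tau|\to1$ in probability. For $|\tau|\ge42$, the choice $u=-t/|t|$ and the lower bound on the density give

$$\Delta_n(t)\ge3-S_n(\mathcal H)$$

for large $d$. Since $3-c_0>c_0$, comparison with $t=0$ shows that all deepest points have $|\tau|<42$, with probability tending to one. By (6) and (12), uniformly in $|\tau|\le42$,

$$\Delta_n(t)=\sup_{|u|=1}\Big[d^{-1/2}\nu_n\{u\cdot x>0\}-p_u\,u\cdot\tau\Big]+o_p(1).\tag{13}$$

*The depth of the mean.* Let $\mathcal F$ consist of the functions $f_u(x)=1\{u\cdot x>0\}-p_u\,u\cdot x$. Equation (13) says that $\Delta_n(\bar X)=S_n(\mathcal F)+o_p(1)$. Divide $\mathcal F$ into cells according to $a\in A$, and take a subsequence of cells with limits $Y$ and $s$, as in the proof of Theorem 1.

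By (12), the numbers $p_u$ converge whenever the distributions of $u\cdot X$ converge, and their limit is determined by the limiting distribution. If $s=0$, the diameter of the cell therefore tends to zero, and $\omega(\text{cell})\to0$.

If $s>0$, put $h=-Y/s$. Uniformly over the cell, $u\cdot X$ tends in distribution to $s(G_1-h)$, and $p_u\to E\phi(h)/s$. By Lemma 1(c) and (3), the variance of $f_{u_1}-f_{u_2}$ is uniformly within $o(1)$ of

$$\operatorname{Var}\big[1\{G_1>h\}-1\{G_2>h\}-(G_1-G_2)E\phi(h)\big]=2\eta_h(1)-2\eta_h(q),$$

where $q=v_1\cdot v_2$ and $v_i=w_i/|w_i|$.

A symmetric log-concave variable has fourth moment at most six times the square of its second moment (Barlow, Marshall and Proschan, 1963). By (3) this property passes from $a\cdot X$ to $h$. Lemmas 2(b), 3(a) and 5(c) now give $\limsup\omega(\text{cell})\le c_1$. Hence $\limsup\omega(\mathcal F)\le c_1$, and by Lemma 2(a),

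$$\Delta_n(T_n)\le\Delta_n(\bar X)\le c_1+o_p(1).\tag{14}$$

*A uniform lower bound.* We show that for each fixed $0<\epsilon\le\frac12$, uniformly in $|\tau|\le42$,

$$\Delta_n(t)\ge c_1-C\epsilon^2+\frac\epsilon8\,|\tau-\bar\tau|-o_p(1),\tag{15}$$

where $C$ does not depend on $\epsilon$.

Fix $k$ and put $s=\sqrt{1-\epsilon^2}$. Let $\mathcal N$ be an $\epsilon/2$-net of the sphere of radius $\epsilon$, with $|\mathcal N|\le5^d$. For $a\in\mathcal N$, consider the tuples of unit vectors $v_1,\dots,v_k\in K\cap a^\perp$ with $|v_i\cdot v_j|\le1/k$ for $i\neq j$. Put $u_i=a+sv_i$. Let $\mathcal F_a$ consist of the functions

$$\frac1k\sum_{i\le k}1\{u_i\cdot x>0\}-\Phi(a\cdot x/s),$$

as the tuple ranges over a countable dense set.

Along a subsequence on which $-a\cdot X/s\to h$ in distribution, we have $Eh^2\le2\epsilon^2$. By Lemma 1(c), the functions $1\{(a+sv)\cdot x>0\}-\Phi(a\cdot x/s)$, for unit vectors $v\in K\cap a^\perp$, have covariances uniformly close to those of $F_{\xi_h}(v)$. Since $|\xi_h(q)|\le|q|/4$, every member of every $\mathcal F_a$ has variance at most $1/k$ for large $d$.

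The field $F_{\xi_h}$ is the sum of $F_{\zeta_h}$ and an independent centered linear field. Adding the latter cannot lower an expected maximum. The fixed function $\Phi(a\cdot x/s)$ has no effect on expected suprema. Lemmas 2, 3(b) and 5(b) therefore give

$$\min_{a\in\mathcal N}ES_n(\mathcal F_a)\ge(1-2\epsilon^2)c_1-o(1).$$

We now use the lower tail inequality of Klein and Rio (2005). If $M=\sup\nu_nf$ over a countable class with $|f|\le1$ and variances at most $\sigma^2$, then

$$\mathbb P\{M\le EM-z\}\le\exp\Big(-\frac{z^2}{2\sigma^2+C(EM+z)/\sqrt n}\Big).$$

For $\mathcal F_a$ we have $EM=O(\sqrt d)$. With $z=3\sqrt{d/k}$, the bound is eventually at most $e^{-4d}$. A union bound shows that, with probability tending to one,

$$\min_{a\in\mathcal N}S_n(\mathcal F_a)\ge(1-2\epsilon^2)c_1-4/\sqrt k.\tag{16}$$

Put $\bar p_a=s^{-1}E\phi(a\cdot X/s)$, which lies in $[\frac14,1]$, and

$$r_a(x)=\Phi(a\cdot x/s)-\tfrac12-\bar p_a\,a\cdot x .$$

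This function is odd, so it has mean zero. It satisfies $|r_a|\le C|a\cdot x|$ and $|r_a|\le C(|a\cdot x|^3+\epsilon^2|a\cdot x|)$. By (3), $Ee^{\lambda r_a(X)}\le\exp(C\lambda^2\epsilon^6)$ for $|\lambda|\le c$. Taking $\lambda=\pm\epsilon^{-3}\sqrt{d/n}$ and a union bound gives, with probability tending to one,

$$\max_{a\in\mathcal N}d^{-1/2}|\nu_nr_a|\le C\epsilon^3.\tag{17}$$

By Lemma 1(c) and (12), $p_{u_i}-\bar p_a\to0$ uniformly. Also $|k^{-1}\sum v_i|\le\sqrt{2/k}$. Thus, uniformly over $a$ and the tuple,

$$\Big|\frac1k\sum_ip_{u_i}u_i-\bar p_a\,a\Big|\le\sqrt{2/k}+o(1).$$

Bound the supremum in (13) below by the average over $u_1,\dots,u_k$, and then optimize over the tuple. Since $d^{-1/2}\nu_n(a\cdot x)=a\cdot\bar\tau$, we obtain

$$\Delta_n(t)\ge S_n(\mathcal F_a)+d^{-1/2}\nu_nr_a+\bar p_a\,a\cdot(\bar\tau-\tau)-C/\sqrt k-o_p(1),$$

simultaneously for all $a\in\mathcal N$ and $|\tau|\le42$. Choose $a$ with $a\cdot(\bar\tau-\tau)\ge\frac\epsilon2|\tau-\bar\tau|$, and apply (16) and (17). Since $k$ is arbitrary, (15) follows.

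As $\epsilon$ is arbitrary, (14) and (15) prove (ii). They also show that every deepest point has $|\tau-\bar\tau|\le8C\epsilon+o_p(1)$, which proves (iii). ∎

REMARK. The proof of Theorem 1 uses log-concavity only through (3) and (4). Central symmetry is needed for our proof of Theorem 2. Without it, Theorem 1 bounds the difference between the sample and population maximal depths but does not determine it. The arguments give no rate of convergence, and they do not cover the case where $n/d$ stays bounded.
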